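\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dom}{dom}

\title{Smooth exact penalty functions: a short proof of the reduction theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dolgopolik showed that the smooth penalty function of Huyer and Neumaier is exact precisely when the standard nonsmooth
penalty function is, and related the exact penalty parameters $\lambda^*$ and $\sigma^*$ of the two functions. We derive
this theorem from two one-line inequalities. A single argument covers local and global exactness, with or without a
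shift $w$ of the constraints. It yields the best possible estimate $|\lambda^* - (\sigma^*)^2/4| \le \|w\| \sigma^*$
for arbitrary set-valued constraints, which improves the original upper bound by $\|w\|^2$.
\end{abstract}

\section{Introduction}

An exact penalty function moves the constraints of an optimization problem into the objective without changing the
solutions (see the survey \cite{Burke}). The usual price is a loss of differentiability. Huyer and Neumaier
\cite{HuyerNeumaier} observed that smoothness can be largely retained by adding one more variable. Their construction
was generalized in \cite{LiuZhao, WangMaZhou}, and analysed by means of parametric optimization in \cite{DolgopolikI}.

For the problem of minimizing $f(x)$ subject to $h(x) = 0$, the basic smooth penalty function and the standard one are
$$
  F_{\lambda}(x, \varepsilon) = f(x) + \frac{1}{\varepsilon} \| h(x) - \varepsilon w \|^2 + \lambda \varepsilon,
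  \qquad G_{\sigma}(x) = f(x) + \sigma \| h(x) \|.
$$
Here $w$ is a fixed vector, and $F_{\lambda}$ is minimized jointly in $x$ and $\varepsilon$. The main result of
Dolgopolik's paper \cite[Theorems~1--3]{DolgopolikII}, which allows set-valued constraints, says that these functions
are either both exact or both not exact. Their exact penalty parameters satisfy $\lambda^* = (\sigma^*)^2/4$ if $w = 0$,
and in general
\begin{equation} \label{OldEstimate}
  \frac{(\sigma^*)^2}{4} - \| w \| \sigma^* \le \lambda^* \le \Big( \frac{\sigma^*}{2} + \| w \| \Big)^2.
\end{equation}
The later accounts \cite[Remark~3]{DolgopolikParam} and \cite[Remark~3.1]{DolgopolikExt} refer back to
\cite{DolgopolikII} for this reduction, and we know of no other proof of it.

The proof in \cite{DolgopolikII} eliminates $\varepsilon$ by minimization. For $w = 0$ the minimum is found by
differentiation. For $w \ne 0$ the triangle inequality is squared in both directions, which for the lower bound requires
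a case distinction, and the resulting majorant and minorant of $F_{\lambda}$ are each minimized in $\varepsilon$. A
characterization of global exactness in terms of optimal values then completes the argument.

Our purpose is to give a proof that needs none of these steps. In one direction, we bound the square from below by a
tangent line \emph{before} using the triangle inequality, so that the shift enters only linearly. In the other, we
substitute a single value of $\varepsilon$, for which the constraint violation is at most $\sigma \varepsilon / 2$.
Exactness is then read off from the definition, in the same way for the local and the global notion. The argument also
replaces the upper bound in \eqref{OldEstimate} by $(\sigma^*)^2/4 + \|w\| \sigma^*$. This sharper bound was stated in
\cite[Remark~3]{DolgopolikII} for two special cases, namely single-valued constraint mappings and one scalar inequality.

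The tangent line bound is the inequality of arithmetic and geometric means. Its use for representing a norm through
quadratic functions is familiar from reweighted least squares (see, e.g., \cite{PoonPeyre}), and for $w = 0$ it
underlies both \cite[Theorem~3]{DolgopolikI} and \cite[Theorem~1]{DolgopolikII}. What we add is the treatment of the
shift, which makes the general case as short as the case $w = 0$.

Section~\ref{Sect_Main} contains the complete proof, followed by an example showing that the estimate is optimal. In
Section~\ref{Sect_Nonlinear} we deduce the corresponding statement for penalty functions with nonlinear terms.

\section{A direct comparison with the standard penalty function}
\label{Sect_Main}

We work in the setting of \cite{DolgopolikII}, that is, with the problem
$$
  \min f(x) \quad \text{subject to} \quad y_0 \in \Phi(x), \quad x \in A. \eqno{(\mathcal{P})}
$$
Here $A$ is a subset of a topological space $X$, the function $f$ maps $X$ to $\mathbb{R} \cup \{ +\infty \}$, the point
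$y_0$ lies in a metric space $(Y, d)$, and each $\Phi(x)$ is a closed, possibly empty, subset of $Y$. The feasible set
$\Omega$ is assumed to meet $\dom f = \{ x \mid f(x) < +\infty \}$. Put $\rho(x) = d(y_0, \Phi(x)) \in [0, +\infty]$, so
that $\Omega = \{ x \in A \mid \rho(x) = 0 \}$.

To treat the unshifted and the shifted penalty function together, we define $r(x, \varepsilon)$ and $a \ge 0$ in either
of two ways:
\begin{itemize}
\item $r(x, \varepsilon) = \rho(x)$ and $a = 0$;
\item $r(x, \varepsilon) = d(0, \Phi(x) - \varepsilon w)$ and $a = \| w \|$, if $Y$ is normed, $y_0 = 0$ and $w \in Y$.
\end{itemize}
In both cases the triangle inequality gives
\begin{equation} \label{Triangle}
  \rho(x) - a \varepsilon \le r(x, \varepsilon) \le \rho(x) + a \varepsilon \quad \forall \varepsilon \ge 0.
\end{equation}
For $x \in A$, $\varepsilon > 0$ and $\lambda, \sigma \ge 0$ let
$$
  F_{\lambda}(x, \varepsilon) = f(x) + \frac{r(x, \varepsilon)^2}{\varepsilon} + \lambda \varepsilon, \qquad
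  G_{\sigma}(x) = f(x) + \sigma \rho(x),
$$
with $G_0 = f$. At $\varepsilon = 0$, every smooth penalty function in this paper is defined to be $f$ on $\Omega$ and
$+\infty$ off $\Omega$.

\begin{definition}[global exactness]
A number $\lambda \ge 0$ is \emph{admissible} for $F$ if $F_{\lambda}$ has minimizers on $A \times [0, +\infty)$ and all
of them have $\varepsilon = 0$. A number $\sigma \ge 0$ is \emph{admissible} for $G$ if $G_{\sigma}$ has minimizers on
$A$ and all of them lie in $\Omega$.
\end{definition}

\begin{definition}[local exactness]
Fix a local solution $x^* \in \dom f$ of $(\mathcal{P})$. A number $\lambda \ge 0$ is \emph{admissible} for $F$ at $x^*$
if $(x^*, 0)$ is a local minimizer of $F_{\lambda}$ on $A \times [0, +\infty)$. A number $\sigma \ge 0$ is
\emph{admissible} for $G$ at $x^*$ if $x^*$ is a local minimizer of $G_{\sigma}$ on $A$.
\end{definition}

In either sense, a penalty function is \emph{exact} if it has an admissible number. The infimum of the admissible
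numbers is its \emph{exact penalty parameter}, written $\lambda^*$ for $F$ and $\sigma^*$ for $G$.

The following lemma contains the two inequalities on which the proof rests.

\begin{lemma} \label{Lemma_Comparison}
Let $x \in A$ and $\lambda, \sigma \ge 0$. Then
\begin{equation} \label{Lower}
  F_{\lambda}(x, \varepsilon) \ge G_{\sigma}(x) + \Big( \lambda - \frac{\sigma^2}{4} - a \sigma \Big) \varepsilon
  \quad \text{for all } \varepsilon \ge 0.
\end{equation}
If $\sigma > 2a$ and $\rho(x) < +\infty$, then
\begin{equation} \label{Upper}
  F_{\lambda}(x, \varepsilon) \le G_{\sigma}(x) + \Big( \lambda - \frac{\sigma^2}{4} + a \sigma \Big) \varepsilon
  \quad \text{for } \varepsilon = e(x) := \frac{\rho(x)}{\sigma/2 - a}.
\end{equation}
\end{lemma}

\begin{proof}
For $\varepsilon = 0$ both claims follow from the definition of $F_{\lambda}(x, 0)$, and \eqref{Lower} is trivial if
$\rho(x) = +\infty$. Otherwise, omitting the arguments of $r$ and $\rho$, we get from
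$(r - \sigma \varepsilon / 2)^2 \ge 0$ and \eqref{Triangle} that
$$
  \frac{r^2}{\varepsilon} \ge \sigma r - \frac{\sigma^2}{4} \varepsilon
  \ge \sigma \rho - \Big( \frac{\sigma^2}{4} + a \sigma \Big) \varepsilon.
$$
For $\varepsilon = e(x)$ we have $0 \le r \le \rho + a \varepsilon = \sigma \varepsilon / 2$, whence
$$
  \frac{r^2}{\varepsilon} \le \frac{\sigma^2}{4} \varepsilon
  = \sigma \rho - \Big( \frac{\sigma^2}{4} - a \sigma \Big) \varepsilon.
$$
Add $f(x) + \lambda \varepsilon$ to both inequalities.
\end{proof}

\begin{theorem} \label{Thrm_Main}
Let exactness be understood either globally, or at a local solution $x^* \in \dom f$ of $(\mathcal{P})$ at which $\rho$
is continuous. Then $F$ is exact if and only if $G$ is exact, and in this case
\begin{equation} \label{NewEstimate}
  \frac{(\sigma^*)^2}{4} - a \sigma^* \le \lambda^* \le \frac{(\sigma^*)^2}{4} + a \sigma^*.
\end{equation}
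\end{theorem}

\begin{proof}
Each implication starts from an admissible number. In the global case, let $x^*$, respectively $(x^*, 0)$, be a
minimizer of the corresponding penalty function. The minimum is finite, so $x^* \in \Omega \cap \dom f$. Thus in both
cases $F_{\lambda}(x^*, 0) = G_{\sigma}(x^*) = f(x^*) < +\infty$ for all $\lambda$ and $\sigma$. Below, $x$ ranges over
$A$ in the global case, and over a sufficiently small neighbourhood of $x^*$ in $A$ in the local case.

Let $\sigma$ be admissible for $G$, and take any $\lambda$ with $\delta := \lambda - \sigma^2/4 - a \sigma > 0$. By
\eqref{Lower},
$$
  F_{\lambda}(x, \varepsilon) \ge G_{\sigma}(x) + \delta \varepsilon \ge f(x^*) + \delta \varepsilon
  \quad \forall \varepsilon \ge 0.
$$
Hence $\lambda$ is admissible, and $F$ is exact. Taking the infimum over such $\lambda$ and $\sigma$ gives the upper
bound in \eqref{NewEstimate}.

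Let $\lambda$ be admissible for $F$, and take any $\sigma > 0$ with $\delta := \sigma^2/4 - a \sigma - \lambda > 0$.
This forces $\sigma > 2a$. If $\rho(x) = +\infty$, then $G_{\sigma}(x) = +\infty$. Otherwise, by \eqref{Upper},
$$
  G_{\sigma}(x) \ge F_{\lambda}(x, e(x)) + \delta e(x) \ge f(x^*) + \delta e(x),
$$
where in the local case we use that $e(x) \to 0$ as $x \to x^*$, by the continuity of $\rho$. Since $e(x) > 0$ off
$\Omega$, the number $\sigma$ is admissible, and $G$ is exact. If $\lambda$ were smaller than
$(\sigma^*)^2/4 - a \sigma^*$, we could have taken $\sigma$ slightly below $\sigma^*$, which is impossible. This gives
the lower bound in \eqref{NewEstimate}.
\end{proof}

For $a = 0$ the estimate reads $\lambda^* = (\sigma^*)^2/4$, and we obtain Theorems~1 and~2 of \cite{DolgopolikII}. For
$a = \| w \|$ it implies \eqref{OldEstimate}, and we obtain Theorem~3 of that paper together with its local version.

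\begin{remark}
For constraints $h_i(x) = 0$, $1 \le i \le m$, and $g_k(x) \le 0$, $1 \le k \le l$, take the Euclidean space
$Y = \mathbb{R}^{m + l}$, $y_0 = 0$ and $\Phi(x) = \{ h(x) \} \times \prod_k [g_k(x), +\infty)$. The $\ell_1$ penalty
function $H_{\nu} = f + \nu ( \sum_i |h_i| + \sum_k \max\{ 0, g_k \} )$ satisfies
$G_{\nu} \le H_{\nu} \le G_{\nu \sqrt{m + l}}$, with equalities on $\Omega$. So, as noted in \cite{DolgopolikII}, the
exactness of $H$ is equivalent to that of $G$, and $\nu^* \le \sigma^* \le \sqrt{m + l}\, \nu^*$.
\end{remark}

Both bounds in \eqref{NewEstimate} are attained in \cite[Example~1]{DolgopolikII}. A linear problem shows that every
nonnegative value between them occurs as well.

\begin{example}
Let $X = A = Y$ be the Euclidean plane, $y_0 = 0$, $\Phi(x) = \{ x \}$ and $f(x) = - \langle v, x \rangle$. Then
$\Omega = \{ 0 \}$ and $\sigma^* = \| v \|$. Completing the square, we get
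$$
  F_{\lambda}(x, \varepsilon) = \frac{1}{\varepsilon} \Big\| x - \varepsilon \Big( w + \frac{v}{2} \Big) \Big\|^2
  + \Big( \lambda - \frac{\| v \|^2}{4} - \langle v, w \rangle \Big) \varepsilon.
$$
The first term vanishes along a ray issuing from $(0, 0)$. Hence
$\lambda^* = \max\{ 0, \| v \|^2/4 + \langle v, w \rangle \}$, both globally and at $x^* = 0$. As $w$ runs over the
circle of radius $a$, the product $\langle v, w \rangle$ takes all values in $[-a \sigma^*, a \sigma^*]$.
\end{example}

\section{Penalty functions with nonlinear terms}
\label{Sect_Nonlinear}

We now apply the theorem to penalty functions of the type considered in \cite{WangMaZhou} and
\cite[Section~3]{DolgopolikII}. Let $\phi, \beta \colon [0, +\infty] \to [0, +\infty]$ be nondecreasing functions that
vanish at zero and nowhere else, and put
$$
  \widetilde{F}_{\lambda}(x, \varepsilon) = f(x) + \frac{\phi( r(x, \varepsilon)^2 )}{\varepsilon}
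  + \lambda \beta(\varepsilon) \quad \forall \varepsilon > 0.
$$
Exactness of $\widetilde{F}$ and its parameter $\widetilde{\lambda}^*$ are defined as for $F$.

\begin{remark}
The global case of Theorem~\ref{Thrm_Main} uses only that $r$ and $\rho$ are nonnegative, that they satisfy
\eqref{Triangle}, and that $\Omega$ is the zero set of $\rho$ in $A$. If $a = 0$ and $\beta(t) \equiv t$, we may therefore
replace both $r$ and $\rho$ by $\sqrt{\phi(\rho^2)}$. This gives \cite[Theorem~4]{DolgopolikII}.
\end{remark}

If $\phi$ and $\beta$ are linear to first order at zero, then $\widetilde{F}$ can be compared with $G$ itself. The use of
boundedness from below in part (ii) follows \cite[Lemmas~1 and~2]{DolgopolikII}. That part covers, in particular, smooth
problems on a compact box.

\begin{corollary}
Suppose that the right derivatives $p = \phi'_+(0)$ and $b = \beta'_+(0)$ exist and lie in $(0, +\infty)$.
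\begin{enumerate}
\item[(i)] Let $\rho$ be continuous at a local solution $x^* \in \dom f$ of $(\mathcal{P})$. Then $\widetilde{F}$ is
exact at $x^*$ if and only if $G$ is, and in this case $| b \widetilde{\lambda}^* - (\sigma^*)^2/(4p) | \le a \sigma^*$.
\item[(ii)] Let $f$ be bounded below on $A$. Then $\widetilde{F}$ is globally exact if and only if $G$ is.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\mu > 0$ put $F^{\mu}_{\lambda} = f + \mu r^2 / \varepsilon + \lambda \varepsilon$. Then
$F^{\mu}_{\lambda}(x, \mu \varepsilon)$ is $F_{\mu \lambda}(x, \varepsilon)$ with the shift multiplied by $\mu$. By
Theorem~\ref{Thrm_Main}, $F^{\mu}$ is exact if and only if $G$ is, and then its parameter $\lambda^*_{\mu}$ satisfies
$| \lambda^*_{\mu} - (\sigma^*)^2/(4 \mu) | \le a \sigma^*$. Moreover, for each $\theta > 1$ there is $\eta > 0$ such that
for all $\lambda \ge 0$
\begin{equation} \label{Sandwich}
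  F^{p / \theta}_{b \lambda / \theta}(x, \varepsilon) \le \widetilde{F}_{\lambda}(x, \varepsilon) \le
  F^{\theta p}_{\theta b \lambda}(x, \varepsilon)
  \quad \text{if } \varepsilon \le \eta \text{ and } r(x, \varepsilon) \le \eta.
\end{equation}

(i) By \eqref{Triangle}, the inequalities \eqref{Sandwich} hold near $(x^*, 0)$, and at this point they are equalities.
This proves the equivalence, and shows that
$\lambda^*_{\theta p} / \theta \le b \widetilde{\lambda}^* \le \theta \lambda^*_{p / \theta}$. Now let $\theta \to 1$.

(ii) Take $\theta = 2$, and put $f^* = \inf_{\Omega} f$ and $M = f^* - \inf_A f$. If either function is globally exact,
then $f$ attains the value $f^*$ on $\Omega$, and $f^*$ is the minimum of that function for every admissible number.

Let $G$ be exact, and suppose that $\widetilde{F}_{\lambda}(x, \varepsilon) \le f^*$ with $\varepsilon > 0$. Then
$\lambda \beta(\varepsilon) \le M$ and $\phi(r^2) \le M \varepsilon$. Fix $\varepsilon_1 \in (0, \eta]$ with
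$M \varepsilon_1 < \phi(\eta^2)$. If $\lambda \beta(\varepsilon_1) > M$, then $\varepsilon < \varepsilon_1$ and
$r < \eta$, so \eqref{Sandwich} gives $F^{p/2}_{b \lambda / 2}(x, \varepsilon) \le f^*$. For large $\lambda$ this
contradicts the exactness of $F^{p/2}$. Hence $\widetilde{F}$ is exact.

Conversely, let $\lambda$ be admissible for $\widetilde{F}$, and put $C = 2p(1 + a)^2 + 2 b \lambda$. Take
$\sigma > \max\{ C, (1 + a) M / \eta \}$, and suppose that $G_{\sigma}(x) \le f^*$ for some $x \in A \setminus \Omega$.
Then $0 < \rho(x) \le M / \sigma$. For $\varepsilon = \rho(x)$, both $\varepsilon$ and $r(x, \varepsilon)$ are at most
$(1 + a) \rho(x) \le \eta$, so \eqref{Sandwich} gives
$$
  f^* \le \widetilde{F}_{\lambda}(x, \rho(x)) \le f(x) + C \rho(x) < G_{\sigma}(x) \le f^*.
$$
This contradiction shows that $G$ is exact.
\end{proof}

\end{document}
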